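# FORCING TERMS THAT APPROACH ONE IN GLOBALLY CONVERGENT INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton backtracking method of Eisenstat and Walker for a zero of $F:\mathbf R^n\to\mathbf R^n$ keeps its forcing terms $\bar\eta_k$ below a constant less than one. Here that bound is removed, and we ask which forcing terms in $(0,1)$ preserve global convergence, for $n\ge2$, an arbitrary norm, and an arbitrary linear solver. The theorem that every limit point at which $F'$ is invertible is a solution survives exactly when $\sup\bar\eta_k<1$. A weaker conclusion is that bounded iterates without singular limit points converge to a solution. It holds for all continuously differentiable $F$ exactly when $\liminf\bar\eta_k<1$. When $F'$ has a prescribed modulus of continuity, it follows from an explicit series condition involving the modulus of convexity of the norm. For nondecreasing forcing terms, that condition is also necessary, in every norm. For Lipschitz $F'$ and the $p$-norm, with no monotonicity assumed, the exact condition is $\sum(1-\bar\eta_k)^\gamma=\infty$, where $\gamma=1$ for $1<p\le2$, $\gamma=2-2/p$ for $2\le p<\infty$, and $\gamma=2$ for $p=1$ and $p=\infty$.

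**Key words.** inexact Newton methods, forcing terms, backtracking, global convergence, modulus of convexity

**AMS subject classifications.** 65H10, 46B20

## 1. Introduction.

Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable, and suppose that a solution is sought of

$$F(x)=0. \tag{1.1}$$

An inexact Newton method [4] takes steps that reduce the norm of the linear model of $F$ by prescribed factors, the *forcing terms*. Eisenstat and Walker [7, §6] combined such steps with backtracking. We state their method in terms of a step length $\lambda$, with the forcing terms given in advance.

> ALGORITHM INB (inexact Newton backtracking method [7]).
>
> LET $x_0$, $\{\bar\eta_k\}\subset(0,1)$, $t\in(0,1)$, AND $0<\theta_{\min}<\theta_{\max}<1$ BE GIVEN.
>
> FOR $k=0,1,2,\dots$ DO:
>
> - FIND **some** $\bar s_k$ WITH
> $$\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_k\|F(x_k)\|. \tag{1.2}$$
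> - STARTING FROM $\lambda=1$, MULTIPLY $\lambda$ BY FACTORS $\theta\in[\theta_{\min},\theta_{\max}]$ UNTIL
> $$\|F(x_k+\lambda\bar s_k)\|\le[1-t\lambda(1-\bar\eta_k)]\,\|F(x_k)\|. \tag{1.3}$$
> - SET $\lambda_k=\lambda$ AND $x_{k+1}=x_k+\lambda_k\bar s_k$.

A *run* is any infinite sequence $\{x_k\}$ that the algorithm can generate. We say that the forcing sequence is

- *strongly safe* for $F$ if, whenever a run has a limit point at which $F'$ is invertible, that point solves (1.1) and the run converges to it;
- *safe* for $F$ if every bounded run that has $F'$ invertible at all of its limit points converges to a solution.

Safety is what is needed to conclude convergence when $F'$ is invertible on a bounded level set of $\|F\|$.

Two conditions on the accuracy of the linear solves appear in [7]. The general theory there asks only that $\sum\lambda_k(1-\bar\eta_k)$ diverge, but the $\lambda_k$ are produced by the algorithm and cannot be prescribed. The theorem for Algorithm INB asks that $\bar\eta_k\le\eta_{\max}<1$, and it gives strong safety. Forcing terms approaching one are set aside in [7, §6] because the step length estimate used there fails for them. They are nevertheless natural when the linear solver is allowed only a few iterations.

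This paper asks how fast the forcing terms may approach one. The answer depends on the shape of the unit sphere, which plays no part in the analysis of Algorithm INB in [7]. Write

$$\epsilon_k\equiv1-\bar\eta_k.$$

Let $w(\epsilon)$ be half the length of the longest segment that is tangent to the unit sphere at its midpoint and lies in the ball of radius $1+\epsilon$. Put $\beta(\epsilon)\equiv\epsilon/w(\epsilon)$. For every norm on $\mathbf R^n$, $n\ge2$, we prove the following.

1. A forcing sequence is strongly safe for all continuously differentiable $F$ if and only if $\sup\bar\eta_k<1$.
2. It is safe for all continuously differentiable $F$ if and only if $\liminf\bar\eta_k<1$.
3. It is safe for all $F$ whose derivative has a given modulus of continuity $\omega$ if

$$\sum_{k\ge0}\beta(\epsilon_k)\,\omega^{-1}\big(c\,\beta(\epsilon_k)\big)=\infty\qquad\text{for every }c>0. \tag{1.4}$$

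If $\{\bar\eta_k\}$ is nondecreasing, then (1.4) is also necessary for this.

For example, the forcing terms $1-(k+2)^{-2/3}$ are safe for every smooth map in the Euclidean norm. In the maximum norm, they fail for a quadratic diffeomorphism.

In §2, we develop the properties of $w$. In §3, we prove the convergence theorems, and in §4, their converses. In §5, we treat strong safety. In §6, we give applications to $p$-norms, to iteration counts, and to the trust level method of [7]. A summary is given in §7.

For Lipschitz $F'$, the estimates of [7, §§5–6] guarantee a decrease in $\|F\|$ of order $\epsilon_k^2$ per step. The same order appears in Jakovetić, Krejić, and Malaspina [10], who extend a step length rule of Polyak and Tremba [12] to inexact solves. See also Bank and Rose [1] and Brown and Saad [2]. For Euclidean residual minimizing solvers, Deuflhard [6, §3.2] obtains damping factors that do not degenerate as $\bar\eta_k\to1$. Indeed, in the Euclidean Lipschitz case, the sufficiency of (1.4) is what the angle conditions of Wolfe [14] and Zoutendijk [15] lead one to expect. Series of a similar form govern weak greedy algorithms; see Temlyakov [13] and Dereventsov [5]. As far as we know, the dependence of the admissible forcing terms on the norm and the converse theorems are new.

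**Preliminaries.** Throughout, $n\ge2$, the parameters $t$, $\theta_{\min}$, $\theta_{\max}$ are fixed, and the norm is arbitrary unless specified. Functionals and matrices carry the induced norms.

A *modulus* is a concave, strictly increasing function $\omega$ from $[0,\infty)$ onto itself. Its inverse is convex, so

$$\omega^{-1}(\tau b)\le\tau\,\omega^{-1}(b),\qquad 0\le\tau\le1. \tag{1.5}$$

We write $F\in C^{1,\omega}$ if on each ball there is an $L$ with

$$\|F'(x)-F'(y)\|\le L\,\omega(\|x-y\|). \tag{1.6}$$

For $\omega(r)=r^\alpha$, $0<\alpha\le1$, we write $C^{1,\alpha}$.

If $F(x_k)\ne0$, then (1.2) gives $\|F(x_k+\lambda\bar s_k)\|\le(1-\lambda\epsilon_k)\|F(x_k)\|+o(\lambda)$, so the backtracking terminates. We use two results of Eisenstat and Walker.

LEMMA 1.1 ([7, Theorem 3.3], applied to a run). *If a run satisfies $F(x_k)\to0$ and has a limit point $x_*$ at which $F'$ is invertible, then $F(x_*)=0$ and $x_k\to x_*$.*

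LEMMA 1.2 ([7, Theorem 6.1]). *If $\sup\bar\eta_k<1$, then the forcing sequence is strongly safe for every continuously differentiable $F$.*

## 2. The flatness of the unit sphere.

We call $(u,f,h)$ a *tangent triple* if $u,h\in\mathbf R^n$ and $f$ is a linear functional with $\|u\|=\|f\|=f(u)=1$ and $f(h)=0$. For $0<\epsilon\le1$, set

$$w(\epsilon)\equiv\max\{\|h\|\mid(u,f,h)\text{ is a tangent triple and }\|u\pm h\|\le1+\epsilon\},\qquad\beta(\epsilon)\equiv\frac{\epsilon}{w(\epsilon)}.$$

The maximum is attained, by compactness. For any triple admitted in this definition, the identity $\rho u+vh=(\rho-|v|)u+|v|(u\pm h)$ gives

$$\rho\le\|\rho u+vh\|\le\rho+|v|\epsilon,\qquad|v|\le\rho. \tag{2.1}$$

For any tangent triple with $h\neq0$, we have $\|\xi u+vh\|\ge|\xi|$, and hence $|v|\|h\|\le2\|\xi u+vh\|$. By the Hahn–Banach theorem, there is a functional $\nu$ with

$$\nu(u)=0,\qquad\nu(h)=1,\qquad\|\nu\|\le2/\|h\|. \tag{2.2}$$

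LEMMA 2.1. *The functions $w$ and $\beta$ are nondecreasing, and $\epsilon\le w(\epsilon)\le2$. If $\|y\|\le1$, $\|z\|\le1$, and $\|(y+z)/2\|\ge1-\epsilon/2$, then $\|y-z\|\le6w(\epsilon)$.*

*Proof.* Clearly $w$ is nondecreasing. Since $n\ge2$, there are tangent triples with $\|h\|=\epsilon$, so $w(\epsilon)\ge\epsilon$. Also $2\|h\|\le\|u+h\|+\|u-h\|\le4$. Replacing $h$ by $\tau h$, $0<\tau\le1$, shows that $w(\tau\epsilon)\ge\tau w(\epsilon)$. Thus $\beta$ is nondecreasing.

For the last statement, put $m=(y+z)/2$, $u=m/\|m\|$, and $h=(y-z)/(2\|m\|)$. Then $\|u\pm h\|\le1/(1-\epsilon/2)\le1+\epsilon$. Choose $f$ with $\|f\|=f(u)=1$. Then $|f(h)|\le\epsilon$, and $h_0=h-f(h)u$ satisfies $f(h_0)=0$ and $\|u\pm h_0/2\|\le1+\epsilon$. Therefore $\|h\|\le2w(\epsilon)+\epsilon\le3w(\epsilon)$, and $\|y-z\|\le2\|h\|$. □

*Remark.* Clarkson's modulus of convexity [3] is

$$\delta(r)\equiv\min\{1-\|(y+z)/2\|\mid\|y\|\le1,\ \|z\|\le1,\ \|y-z\|\ge r\}.$$

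The points $(u\pm h)/(1+\epsilon)$ and Lemma 2.1 show that

$$\delta(w(\epsilon))\le\epsilon,\qquad\text{and}\qquad\delta(r)\le\epsilon/2\ \Longrightarrow\ r\le6w(\epsilon). \tag{2.3}$$

Thus $w$ is the inverse function of $\delta$, up to constants.

The next lemma is a form of Figiel's theorem [8] that $\delta(r)/r^2$ is essentially increasing. Its last assertion is a form of Nordlander's inequality [11]. We include a proof in our notation.

LEMMA 2.2. *If $0<\epsilon\le a\le1$, then $w(a)/\sqrt a\le36\,w(\epsilon)/\sqrt\epsilon$. In particular, $\beta(\epsilon)\le36\sqrt\epsilon$.*

*Proof.* Let $(u,f,h)$ attain $w(a)$. Put $N=\max\{2,\lceil\sqrt{a/\epsilon}\rceil\}$, so that $N\le2\sqrt{a/\epsilon}$, and put $h_1=h/(2N)$.

The convex function $\tau\mapsto\|u+\tau h\|$ takes values in $[1,1+a]$ on $[0,1]$ and equals one at zero. Hence the differences $D_i=\|u+ih_1\|-\|u+(i-1)h_1\|$ satisfy $0\le D_1\le\dots\le D_N\le a/N$. For some $i<N$, therefore,

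$$D_{i+1}-D_i\le e\equiv2a/N^2.$$

Put $m=u+ih_1$, $\mu=\|m\|\in[1,2]$, and $u'=m/\mu$. Choose a functional $f_1$ with $\|f_1\|=f_1(u')=1$, and put $\gamma=f_1(h_1)$. Then $D_i\le\gamma\le D_{i+1}$, so $0\le\gamma\le1/2$ and

$$\|m\pm h_1\|\le\mu\pm\gamma+e.$$

With $h'=h_1-\gamma u'$, we have $f_1(h')=0$ and

$$u'\pm\frac{h'}3=\Big(1-\frac{\mu\pm\gamma}3\Big)u'+\frac{m\pm h_1}3.$$

Consequently $\|u'\pm h'/3\|\le1+e/3\le1+\epsilon$, and $w(\epsilon)\ge\|h'\|/3$.

Since $f(h')=-\gamma/\mu$, we have $\gamma\le2\|h'\|$ and so $\|h_1\|\le3\|h'\|$. It follows that $w(\epsilon)\ge w(a)/(18N)$, which is the first assertion. The second follows on taking $a=1$. □

We can now bound the length of an inexact Newton step in terms of the rate at which the linear model initially decreases along it.

LEMMA 2.3. *If $\|y\|=1$ and $\|y+d\|\le1-\epsilon$, then there is an $a\in[\epsilon,1]$ such that*

$$\|d\|\le6w(a)\qquad\text{and}\qquad\|y+\lambda d\|\le1-\lambda a\quad\text{for }0\le\lambda\le\tfrac12.$$

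*Proof.* Take $a=\min\{1,\,2(1-\|y+d/2\|)\}$. Convexity gives $a\ge\epsilon$ and the second inequality. If $a<1$, the first inequality is Lemma 2.1 with $z=y+d$. If $a=1$, it follows from $\|d\|\le2$. □

## 3. Convergence theorems.

For a modulus $\omega$ and $c>0$, set

$$g_c(\epsilon)\equiv\beta(\epsilon)\,\omega^{-1}(c\,\beta(\epsilon)),$$

so that (1.4) reads $\sum g_c(\epsilon_k)=\infty$. This function is positive and nondecreasing in $\epsilon$. By (1.5) and Lemma 2.2,

$$g_c(\epsilon)\le36^2\,\omega^{-1}(c)\,\epsilon. \tag{3.1}$$

LEMMA 3.1. *At the $k$th step of a run, assume that $F(x_k)\ne0$, that $\|F'(x_k)^{-1}\|\le K$, and that (1.6) holds on the segment from $x_k$ to $x_k+\bar s_k$. Then*

$$\|F(x_k)\|-\|F(x_{k+1})\|\ge t\,\theta_{\min}\min\Big\{\frac{\epsilon_k\|F(x_k)\|}2,\ \frac{g_c(\epsilon_k)}{C_0K}\Big\},$$

*where $c=(1-t)/(6LK)$ and $C_0=6\cdot36^2$.*

*Proof.* Write $R=\|F(x_k)\|$ and $\epsilon=\epsilon_k$. Apply Lemma 2.3 to $y=F(x_k)/R$ and $d=F'(x_k)\bar s_k/R$. Then $\|\bar s_k\|\le6KRw(a)$, and for $\lambda\le1/2$,

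$$\|F(x_k+\lambda\bar s_k)\|\le(1-\lambda a)R+6LKR\,\lambda\,w(a)\,\omega(\lambda\|\bar s_k\|).$$

If $\omega(\lambda\|\bar s_k\|)\le c\beta(a)$, the last term is at most $(1-t)\lambda aR$. In that case (1.3) holds, because $a\ge\epsilon$. Thus (1.3) holds whenever

$$\lambda\le\min\Big\{\frac12,\ \frac{\omega^{-1}(c\beta(a))}{6KR\,w(a)}\Big\}.$$

Since $\beta(a)\ge\beta(\epsilon)$, inequality (1.5) and Lemma 2.2 give

$$\frac{\omega^{-1}(c\beta(a))}{w(a)}\ge\frac{\omega^{-1}(c\beta(\epsilon))}{\beta(\epsilon)}\cdot\frac a{w(a)^2}\ge\frac{\omega^{-1}(c\beta(\epsilon))}{36^2\,w(\epsilon)}=\frac{g_c(\epsilon)}{36^2\,\epsilon}.$$

Either $\lambda_k=1$, or $\lambda_k$ is at least $\theta_{\min}$ times a rejected value. Hence

$$\lambda_k\ge\theta_{\min}\min\Big\{\frac12,\ \frac{g_c(\epsilon)}{C_0KR\,\epsilon}\Big\}.$$

By (1.3), the decrease is at least $t\lambda_k\epsilon R$. □

THEOREM 3.2 (global convergence of Algorithm INB). *If (1.4) holds, then the forcing sequence is safe for every $F\in C^{1,\omega}$.*

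*Proof.* Consider a bounded run with $F'$ invertible at all of its limit points. There are $K$ and $k_0$ such that $\|F'(x_k)^{-1}\|\le K$ for $k\ge k_0$. For these $k$, (1.2) gives $\|\bar s_k\|\le2K\|F(x_0)\|$. So a single ball contains all the segments in Lemma 3.1, and we fix $L$ for that ball.

Suppose that the nonincreasing sequence $\|F(x_k)\|$ has a positive limit. By Lemma 3.1 and (3.1), it then decreases at each step $k\ge k_0$ by at least a fixed positive multiple of $g_c(\epsilon_k)$. This contradicts (1.4). Hence $F(x_k)\to0$, and Lemma 1.1 applies. □

COROLLARY 3.3. *If $\liminf\bar\eta_k<1$, then the forcing sequence is safe for every continuously differentiable $F$.*

*Proof.* The preceding proof uses (1.6) on one ball only. There $F'$ is uniformly continuous, so (1.6) holds for some modulus $\omega$. Condition (1.4) holds for every modulus, because infinitely many $\epsilon_k$ are bounded away from zero. □

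For an inner product norm and Lipschitz $F'$, the amount of backtracking can be bounded without reference to the forcing term or the linear solver.

PROPOSITION 3.4. *Let the norm be induced by an inner product, and let $t\le1/2$. Under the hypotheses of Lemma 3.1 with $\omega(r)=r$,*

$$\lambda_k\ge\frac{\theta_{\min}}{1+LK^2\|F(x_k)\|}.$$

*Proof.* With $R$, $\epsilon$, $y$, and $d$ as in Lemma 3.1, we have $\|d\|\ge\epsilon$ and

$$\begin{aligned}\|y+\lambda d\|^2&=1-\lambda+\lambda\|y+d\|^2-\lambda(1-\lambda)\|d\|^2\\&\le(1-\lambda\epsilon)^2-\lambda(1-\lambda)(\|d\|^2-\epsilon^2).\end{aligned}$$

Put $H=LK^2R$. Taking square roots and adding the linearization error gives

$$\frac{\|F(x_k+\lambda\bar s_k)\|}R\le1-\lambda\epsilon-\tfrac12\lambda(1-\lambda)(\|d\|^2-\epsilon^2)+\tfrac12H\lambda^2\|d\|^2.$$

If $\lambda\le1/(1+H)$, the right-hand side is at most $1-\lambda\epsilon/2$, and (1.3) holds. □

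## 4. Converse theorems.

The runs constructed in this section begin in the same way. Suppose that $\|u\|=1$, and that $F(x)=x$ and $F'(x)=I$ on the ray $\{\xi u\mid\xi\ge r\}$, where $r>0$. Start from $x_0=ru/(\bar\eta_0\cdots\bar\eta_{k_0-1})$. The steps $\bar s_k=-\epsilon_kx_k$ satisfy (1.2), are accepted without backtracking, and lead to $x_{k_0}=ru$. We call this *entering along the ray*. It disposes of any finite number of forcing terms.

A general unit sphere is flattest at different places on different scales, so no single location need serve for the whole run. In the proof below, the iterates visit one place for each scale. At each, they oscillate across a narrow valley of $\|F\|$.

THEOREM 4.1. *Let $\omega$ be a modulus. Assume that $\epsilon_k\le\epsilon_k^*\le1$, where $\{\epsilon_k^*\}$ is nonincreasing and $\sum g_c(\epsilon_k^*)<\infty$ for some $c>0$. Then there is an $F\in C^{1,\omega}$ with*

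$$F(0)=0,\qquad\|F'(x)-I\|\le\tfrac12\quad\text{for all }x,$$

*together with a point $x_0$ and a rule for choosing the $\bar s_k$, such that $\|F(x_k)\|\ge1$ for all $k$, however the factors $\theta$ are chosen.*

*Remark.* Such an $F$ is a diffeomorphism of $\mathbf R^n$ with $\|x\|\le2\|F(x)\|$. The run is therefore bounded and has no singular limit point, and so the forcing sequence is not safe for $F$.

*Proof.* Decreasing $c$ preserves the hypothesis, so we may assume that $36^2\omega^{-1}(c/2)\le1/100$. The hypothesis also implies that $\epsilon_k^*\to0$.

*Step 1: The blocks.* Round each $\epsilon_k^*$ up to a power of two. The indices with a common rounded value form a finite block of consecutive integers. For a block with rounded value $e$ and $N$ members, set

$$w=w(e),\qquad\beta=\beta(e),\qquad\ell=\omega^{-1}(c\beta/2),\qquad\kappa=\ell/w,$$

$$\tau=12Ne\kappa+20e+100\beta+\sqrt e.$$

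By (1.5) and Lemma 2.2, $\kappa\le\omega^{-1}(c/2)\,\beta^2/e\le1/100$.

For $k$ in the block, we have $\beta\le2\beta(\epsilon_k^*)$, and hence $e\kappa=\beta\ell\le2g_c(\epsilon_k^*)$. Moreover, $\beta\le36\sqrt e$, and the values $e$ are distinct powers of two. Thus the sum of $\tau$ over all blocks is finite.

Discard finitely many initial blocks, and number the rest $j=1,2,\dots$, so that $\sum\tau_j\le1/8$. We may discard more in Step 2. Put

$$r_j=1+4\tau_j+8\sum_{i>j}\tau_i.$$

Then $r_j\le2$ and $r_j-r_{j+1}=4(\tau_j+\tau_{j+1})$. The shells

$$S_j=\{x\mid r_j-2\tau_j\le\|x\|\le r_j+3\tau_j\}$$

are therefore disjoint and lie outside the unit ball. We omit the index $j$ when one block is under discussion.

*Step 2: The map.* Fix two smooth cutoff functions with values in $[0,1]$. The first, $\chi$, equals one on the unit ball of $\mathbf R^n$ and vanishes outside the ball of radius two. The second, $\chi_0$, equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

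For each block, let $(u,f,h)$ attain $w(e)$, and let $\nu$ satisfy (2.2). Define

$$\Psi(v)=26e\,\chi_0(v)\cdot\begin{cases}v^2/(2\kappa),&|v|\le\kappa,\\ |v|-\kappa/2,&|v|\ge\kappa,\end{cases}$$

$$X(x)=\chi\Big(\frac{x-\nu(x)h-ru}\tau\Big),\qquad\phi_j(x)=\Psi(\nu(x))\,X(x)\,u.$$

A point in the support of $\phi_j$ has the form $ru+vh+p$ with $|v|\le1$ and $\|p\|\le2\tau$. By (2.1), it lies in $S_j$. We set

$$F(x)=x+\sum_j\phi_j(x).$$

In what follows, $C$ denotes constants that depend only on the norm and the cutoffs. We have $|\Psi|+|\Psi'|\le Ce$, and $\Psi'$ has Lipschitz constant $Ce/\kappa$. Also $\|X'\|\le C/\tau$, and $X'$ has Lipschitz constant $C/\tau^2$.

The derivative $A(x)=\Psi'(\nu(x))\nu$ of $\Psi\circ\nu$ is bounded by $C\beta$ and has Lipschitz constant $C\beta/\ell$. Since $\omega$ is concave and $\omega(\ell)=c\beta/2$,

$$\|A(x)-A(y)\|\le C\beta\min\{1,\|x-y\|/\ell\}\le(C/c)\,\omega(\|x-y\|).$$

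The product rule, together with $\tau\ge\max\{\beta,\sqrt e\}$, now gives

$$\|\phi_j'(x)\|\le C(\beta+e/\tau)\le C\sqrt e,$$

$$\|\phi_j'(x)-\phi_j'(y)\|\le(C/c)\,\omega(\|x-y\|)+C\|x-y\|.$$

So the series for $F$ and its derivative converge uniformly. Since the supports are disjoint, at most two terms contribute to $F'(x)-F'(y)$. By concavity, $\|x-y\|$ is at most a multiple of $\omega(\|x-y\|)$ on any ball. Hence $F\in C^{1,\omega}$. If enough blocks have been discarded, then $\|F'-I\|\le1/2$. Clearly $F(0)=0$.

*Step 3: The run within a block.* We arrange that $x_k=ru$ at the first index of each block. For the first block, we do this by entering along the ray, which is possible because $\Psi(0)=\Psi'(0)=0$.

We claim that, after $i<N$ steps within the block,

$$x_k=\xi u+vh,\qquad|v|\le\kappa,\qquad r-12ie\kappa\le\rho\le r,\qquad\text{where }\rho\equiv\xi+\Psi(v). \tag{4.1}$$

This holds for $i=0$. Whenever it holds, we have $1\le\rho\le2$ and $|\xi-r|\le12Ne\kappa+13e\kappa<\tau$. Thus $x_k\in S_j$, $X=1$ near $x_k$, and $F(x_k)=\rho u+vh$.

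Suppose that (4.1) holds and that $k$ is not the last index of the block. Choose $v'=\pm1/2$ with $vv'\le0$, and take

$$\bar s_k=-[3e+\Psi'(v)(v'-v)]\,u+(v'-v)\,h.$$

The linear residual is $(\rho-3e)u+v'h$. By (2.1), its norm is at most

$$\rho-3e+e/2\le(1-e)\rho\le\bar\eta_k\|F(x_k)\|,$$

so (1.2) holds.

For $0\le\lambda\le1$, write $x_k+\lambda\bar s_k=\xi_\lambda u+v_\lambda h$. Then $|v_\lambda|\le1/2$ and $|\xi_\lambda-r|\le12Ne\kappa+17e<\tau$. So this point also lies in $S_j$ and has $X=1$. Consequently,

$$f\big(F(x_k+\lambda\bar s_k)\big)=\rho-3e\lambda+D,\qquad D\equiv\Psi(v_\lambda)-\Psi(v)-\Psi'(v)(v_\lambda-v). \tag{4.2}$$

Here $D\ge0$, since $\Psi$ is convex on $[-1/2,1/2]$. Also $\lambda\le2|v_\lambda-v|$, since $|v'-v|\ge1/2$.

Suppose that $|v_\lambda|>\kappa$. Then $vv_\lambda\le0$, which gives $D\ge\Psi(v_\lambda)\ge13e|v_\lambda|$. In addition, $\lambda\le4|v_\lambda|$. By (4.2) and (2.1),

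$$\|F(x_k+\lambda\bar s_k)\|\ge\rho+e|v_\lambda|>\rho+e\kappa\ge\|F(x_k)\|,$$

and $\lambda$ is rejected.

The accepted step therefore has $|v_\lambda|\le\kappa$ and $\lambda\le4\kappa$. By (4.2), the new value of $\rho$ is at least $\rho-12e\kappa$. It is at most $\|F(x_{k+1})\|\le\|F(ru)\|=r$. This proves (4.1) by induction.

*Step 4: Passing to the next block.* At the last index $k$ of block $j$, put $x'=r_{j+1}u_{j+1}$ and $\bar s_k=x'-x_k$. Then $\|\bar s_k\|\le5$ and

$$F(x_k)+F'(x_k)\bar s_k=x'+[\Psi(v)+\Psi'(v)\nu(\bar s_k)]\,u.$$

We have $\Psi(v)\le e$, $|\Psi'(v)|\le26e$, and $\|\nu\|\le2/w$. So the norm of this residual is at most

$$(r-4\tau)+e+260\beta\le r-\tau-2e\le(1-e)\|F(x_k)\|.$$

Thus (1.2) holds. Since $F(x')=x'$, the same estimate gives (1.3) with $\lambda=1$, and $x_{k+1}=x'$ as required.

By (4.1), $\|F(x_k)\|\ge\rho\ge1$ throughout every block, and hence for all $k$. □

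COROLLARY 4.2. *Let $\omega$ be a modulus. A nondecreasing forcing sequence is safe for every $F\in C^{1,\omega}$ if and only if (1.4) holds. An arbitrary forcing sequence satisfies (1.4) if and only if each of its rearrangements is safe for every $F\in C^{1,\omega}$.*

*Proof.* Combine Theorems 3.2 and 4.1, taking $\epsilon_k^*=\epsilon_k$. For the second statement, note that (1.4) is unaffected by rearrangement. If it fails, then $\epsilon_k\to0$, so $\{\epsilon_k\}$ has a nonincreasing rearrangement. □

COROLLARY 4.3. *A forcing sequence is safe for every continuously differentiable $F$ if and only if $\liminf\bar\eta_k<1$.*

*Proof.* Sufficiency is Corollary 3.3. Suppose that $\epsilon_k\to0$. Put $\epsilon_k^*=\sup_{i\ge k}\epsilon_i$ and $b_k=\beta(\epsilon_k^*)$, so that $b_k$ is nonincreasing and tends to zero. The function

$$\psi(b)=\sum_{i\ge0}2^{-i}\max\{0,\,b-b_i\}$$

is convex and strictly increasing from $[0,\infty)$ onto itself, and $\psi(b_k)\le2^{-k}$. Theorem 4.1 applies with $\omega=\psi^{-1}$ and $c=1$. □

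When one point of the sphere is flat enough on all scales, a quadratic map suffices, and the order of the forcing terms is immaterial. Let $(u,f,h)$ be a tangent triple with $\|h\|=1$, let $\nu$ satisfy (2.2), and define

$$Q(x)\equiv x+2\nu(x)^2u.$$

This is a diffeomorphism, with inverse $y\mapsto y-2\nu(y)^2u$.

PROPOSITION 4.4. *Assume that $\epsilon_k\le1/6$, $\tau_k>0$, and $\|u\pm\tau_kh\|\le1+\epsilon_k$ for $k\ge k_0$. For $F=Q$ and $x_{k_0}=2u$, there is a rule for choosing the $\bar s_k$ such that, however the factors $\theta$ are chosen,*

$$\|Q(x_m)\|\ge\frac32\qquad\text{whenever }m\ge k_0\text{ and }\sum_{k_0\le k<m}\Big(\frac{\epsilon_k}{\tau_k}\Big)^2\le\frac49.$$

*Proof.* Suppose that $Q(x_k)=\rho u+vh$ with $3/2\le\rho\le2$. Choose $v'=\pm\tau_k$ with $vv'\le0$, and define $\bar s_k$ by

$$Q'(x_k)\bar s_k=-3\epsilon_ku+(v'-v)h.$$

By (2.1), the linear residual has norm at most $\rho-2\epsilon_k\le\bar\eta_k\|Q(x_k)\|$.

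Since $\nu(\bar s_k)=v'-v$, for every real $\lambda$ the vector $Q(x_k+\lambda\bar s_k)$ lies in the span of $u$ and $h$, and

$$f\big(Q(x_k+\lambda\bar s_k)\big)=\rho-3\lambda\epsilon_k+2\lambda^2(v'-v)^2\ge\rho-\frac98\Big(\frac{\epsilon_k}{\tau_k}\Big)^2. \tag{4.3}$$

The new value of $\rho$ is at most $\|Q(x_{k+1})\|\le2$. The result follows by induction. □

## 5. Limit points.

Corollary 3.3 might suggest that the hypothesis of Lemma 1.2 can also be relaxed. It cannot, even for polynomial maps. A run can wait at singular points, making almost no progress, and visit a nonsingular point only when the forcing term is close to one.

THEOREM 5.1. *For each $\theta\in[\theta_{\min},\theta_{\max}]$, there is a polynomial map $F$ with the following property. Every forcing sequence with $\sup\bar\eta_k=1$ admits a bounded run, using the constant factor $\theta$, that has a limit point at which $F'$ is invertible and $F\neq0$.*

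*Proof.* Choose $v_*\in(\theta,1)$ and linearly independent unit vectors $u,u'$ with $\|u-u'\|\le1/2$. By Hermite interpolation, there is a polynomial curve $\gamma$ in $\mathbf R^n$ of degree at most five with

$$\gamma(0)=\gamma(v_*)=\gamma(1)=u,\qquad\gamma'(0)=\gamma'(1)=0,\qquad\gamma'(v_*)=(u-u')/v_*.$$

Adding a large multiple of $v^2(v-v_*)^2(v-1)^2u$ preserves these conditions. It also gives

$$\|\gamma(v)\|\ge\frac{1+|v|}{1-\theta}\qquad\text{for }v\in E\equiv(-\infty,\,1-1/\theta]\cup[v_*/\theta,\,\infty), \tag{5.1}$$

because $E$ is closed and disjoint from $[0,1]$. Complete $u,u'$ to a basis by $b_3,\dots,b_n$, and define

$$F(\xi,v,z_3,\dots,z_n)=\xi\gamma(v)+\sum_{i=3}^nz_ib_i.$$

All iterates will have $z_i=0$, and we omit these coordinates.

Choose indices $k_1<k_2<\cdots$ of equal parity with $\epsilon_{k_j}\le2^{-j-2}$. Put $v_k=v_*$ at these indices, $v_k=1$ at the other indices of the same parity, and $v_k=0$ at all remaining indices. We construct a run $x_k=(\xi_k,v_k)$ with $\xi_0=1$ and $\xi_k>0$. For such a run, $F(x_k)=\xi_ku$.

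Suppose that $v_k=v_*$, so that $v_{k+1}=0$. Take $\bar s_k=(-2\epsilon_k\xi_k,\,-v_*)$. The linear residual is $\xi_k(u'-2\epsilon_ku)$, and

$$\|u'-2\epsilon_ku\|\le1-2\epsilon_k+2\epsilon_k\|u'-u\|\le1-\epsilon_k.$$

Thus (1.2) holds. The full step passes (1.3) and gives $\xi_{k+1}=(1-2\epsilon_k)\xi_k$.

Suppose instead that $v_k\in\{0,1\}$. For a large integer $m$, take

$$\bar s_k=\big(-\epsilon_k\xi_k,\ \theta^{-m}(v_{k+1}-v_k)\big).$$

Since $\gamma'(v_k)=0$, (1.2) holds with equality. For $\lambda=\theta^i$ with $0\le i<m$, the second coordinate $v$ of the trial point lies in $E$, and the value of $\|F\|$ there is $(1-\lambda\epsilon_k)\xi_k\|\gamma(v)\|$.

By (5.1), this value exceeds $\xi_k$ when $i\ge1$. It also exceeds $\xi_k$ when $i=0$, provided that $m$ is large enough. So these trials are rejected. The trial $\lambda=\theta^m$ reaches $v_{k+1}$ and passes (1.3), with $\xi_{k+1}=(1-\theta^m\epsilon_k)\xi_k$. We take $m$ so large that also $\theta^m\le2^{-k-1}$.

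The relative decreases of $\xi_k$ are at most $1/2$ and are summable, so $\xi_k\to\xi_*>0$. Hence $(\xi_*,v_*)$ is a limit point, and $F=\xi_*u\ne0$ there. The columns of $F'$ at this point are $u$, $\xi_*(u-u')/v_*$, and $b_3,\dots,b_n$, which are linearly independent. □

COROLLARY 5.2. *A forcing sequence is strongly safe for every continuously differentiable $F$ if and only if $\sup\bar\eta_k<1$.*

*Proof.* Combine Lemma 1.2 and Theorem 5.1. □

## 6. Applications.

For $\omega(r)=r^\alpha$, condition (1.4) reduces to

$$\sum_{k\ge0}\beta(\epsilon_k)^{1+1/\alpha}=\infty. \tag{6.1}$$

**Application 1. Particular norms.** For the $p$-norm, put $q=\max\{2,p\}$ if $1<p<\infty$, and put $q=\infty$ if $p=1$ or $p=\infty$.

THEOREM 6.1. *Let $\|\cdot\|=\|\cdot\|_p$. A forcing sequence is safe for every $F\in C^{1,1}$ if and only if*

$$\sum_{k\ge0}(1-\bar\eta_k)^{2-2/q}=\infty.$$

*If the series converges, then the sequence is not safe for a quadratic diffeomorphism that depends only on $p$ and $n$. For $0<\alpha\le1$, a nondecreasing forcing sequence is safe for every $F\in C^{1,\alpha}$ if and only if*

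$$\sum_{k\ge0}(1-\bar\eta_k)^{(1+1/\alpha)(1-1/q)}=\infty.$$

*Proof.* For $1<p<\infty$, the inequalities of Clarkson [3] and Hanner [9] give $\delta(r)\ge c_pr^q$ with $c_p>0$. By (2.3), $w(\epsilon)\le C_p\epsilon^{1/q}$. For $q=\infty$, this bound is trivial.

For $p\ge2$, let $u$ and $h$ be the first two coordinate vectors. For $p<2$, let

$$u=2^{-1/p}(1,1,0,\dots,0),\qquad h=2^{-1/p}(1,-1,0,\dots,0).$$

In each case, $u$ and $h$ belong to a tangent triple with $\|h\|=1$, and

$$\|u\pm\epsilon^{1/q}h\|_p\le1+\epsilon.$$

For $1<p<2$, this follows from the inequality between power means. The other cases are immediate.

Hence $\beta(\epsilon)$ lies between constant multiples of $\epsilon^{1-1/q}$. Theorem 3.2 and Corollary 4.2 now give both sufficiency statements and the last necessity statement.

Suppose that the first series converges. Take $\tau_k=\epsilon_k^{1/q}$, and choose $k_0$ so that $\epsilon_k\le1/6$ for $k\ge k_0$ and $\sum_{k\ge k_0}(\epsilon_k/\tau_k)^2\le4/9$. Enter along the ray to $x_{k_0}=2u$, and apply Proposition 4.4. □

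We can also identify the norms in which the series of [7] may be applied directly to the prescribed forcing terms.

COROLLARY 6.2. *The condition $\sum(1-\bar\eta_k)=\infty$ implies safety for every $F\in C^{1,1}$ if and only if $\delta(r)\ge c\,r^2$ on $[0,2]$ for some $c>0$.*

*Proof.* By (2.3), the stated bound on $\delta$ is equivalent to $w(\epsilon)=O(\sqrt\epsilon)$. If this holds, then $\sum\epsilon_k=\infty$ implies (6.1) with $\alpha=1$.

If it fails, choose $a_j\in(0,1)$ decreasing to zero with $\beta(a_j)^2\le2^{-j}a_j$. Let $\{\epsilon_k\}$ consist of $\lceil1/a_j\rceil$ copies of $a_j$, for $j=1,2,\dots$ in turn. Then $\sum\epsilon_k=\infty$ but $\sum\beta(\epsilon_k)^2<\infty$, and Theorem 4.1 applies. □

**Application 2. A constant forcing term.** The function $\beta$ also determines how the worst-case number of iterations grows as a fixed forcing term nears one. The constants below depend on neither the norm nor the dimension.

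THEOREM 6.3. *Let $\bar\eta_k=1-\epsilon$ for all $k$. Assume that $F'$ has Lipschitz constant $L$ on $\mathbf R^n$ and that $\|F'(x)^{-1}\|\le K$ whenever $\|F(x)\|\le\|F(x_0)\|$. For $0<\zeta<1$, every run attains $\|F(x_k)\|\le\zeta\|F(x_0)\|$ within*

$$1+C\left[\frac{LK^2\|F(x_0)\|}{\beta(\epsilon)^2}+\frac{\log(1/\zeta)}\epsilon\right]$$

*iterations, where $C$ depends only on $t$ and $\theta_{\min}$.*

*Conversely, for every norm and every $\epsilon\le1/6$, there is such a problem with $L=16$, $K=33$, and $\|F(x_0)\|=2$, and a run for which $\|F(x_k)\|\ge3/2$ for all $k\le\frac49\beta(\epsilon)^{-2}$.*

*Proof.* By Lemma 3.1, each step reduces $\|F\|$ either by the factor $1-t\theta_{\min}\epsilon/2$ or by the amount $t(1-t)\theta_{\min}\beta(\epsilon)^2/(6C_0LK^2)$. Counting the steps of each kind gives the upper bound.

For the converse, take a triple that attains $w(\epsilon)$, and normalize $h$. Apply Proposition 4.4 with $k_0=0$ and $\tau_k=w(\epsilon)$. We have

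$$Q'(x)^{\pm1}s=s\pm4\nu(x)\nu(s)u,\qquad\|\nu\|\le2.$$

On the level set, $|\nu(x)|=|\nu(Q(x))|\le4$. These relations give the stated values of $L$ and $K$. □

Thus the order $(1-\bar\eta)^{-2}$ that results from the usual estimates is exact when the unit sphere contains a segment. It improves in every strictly convex norm, since then $w(\epsilon)\to0$ by (2.3). In the Euclidean norm, the exact order is $(1-\bar\eta)^{-1}$.

**Application 3. The trust level method.** When Algorithm TL of [7, §5] is used with backtracking curves, it is Algorithm INB with adaptively chosen forcing terms. It always permits the choice $\bar\eta_{k+1}=1-\lambda_k\epsilon_k$. This combination is not pursued in [7], because the proof given there does not cover it. In fact it can fail, even in the setting of Proposition 3.4.

PROPOSITION 6.4. *Let the norm be Euclidean, let $F=Q$, and let $x_0=2u$. Assume that $\epsilon_0\le(1-\theta_{\max})/6$ and $\epsilon_{k+1}=\lambda_k\epsilon_k$. Then the $\bar s_k$ can be chosen so that $\|F(x_k)\|\ge3/2$ for all $k$.*

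*Proof.* Use the steps of Proposition 4.4 with $\tau_k=\sqrt{2\epsilon_k}$. They do not depend on later forcing terms. Since $(v'-v)^2\ge v^2+2\epsilon_k$, the equality in (4.3) gives

$$\|Q(x_k+\bar s_k)\|\ge\rho+\epsilon_k+2v^2>\sqrt{\rho^2+v^2}=\|Q(x_k)\|.$$

So every full step is rejected, and $\epsilon_k\le\theta_{\max}^k\epsilon_0$. Hence the partial sums of $(\epsilon_k/\tau_k)^2=\epsilon_k/2$ never exceed $1/12$, and the induction in Proposition 4.4 continues indefinitely. □

## 7. Postview.

The table collects the necessary and sufficient conditions obtained above for $n\ge2$ and forcing terms in $(0,1)$.

| Conclusion | Maps | Norm | Condition |
|---|---|---|---|
| strongly safe | $C^1$, or polynomial | any | $\sup\bar\eta_k<1$ |
| safe | $C^1$ | any | $\liminf\bar\eta_k<1$ |
| safe, for nondecreasing $\bar\eta_k$ | $C^{1,\omega}$ | any | (1.4) |
| safe | $C^{1,1}$, or quadratic | $1<p\le2$ | $\sum(1-\bar\eta_k)=\infty$ |
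| safe | $C^{1,1}$, or quadratic | $2\le p<\infty$ | $\sum(1-\bar\eta_k)^{2-2/p}=\infty$ |
| safe | $C^{1,1}$, or quadratic | $p=1,\infty$ | $\sum(1-\bar\eta_k)^2=\infty$ |

The bound $\eta_{\max}$ in [7] is thus exactly what its limit point theorem requires. For problems with invertible derivative on a bounded level set, much less is needed. How much less is decided jointly by the smoothness of $F'$ and the convexity of the norm.

The converse results have two limits. First, they treat the linear solver as [7] does, as a source of arbitrary steps satisfying (1.2), and a particular solver may do better. Second, for a general norm and modulus, we have proved that (1.4) is necessary only for nondecreasing forcing terms. We do not determine the exact condition for a general sequence taken in a fixed order, except in the other cases listed in the table.
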